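\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nex}{\overline{\mathcal{E}}}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\liml}{\xrightarrow{\ \mathcal{L}\ }}
\newcommand{\err}[1]{\wh{\bs\theta}_{#1}-\bs\theta}

\title{A short proof of the limit theorems for asymmetric bifurcating autoregressive processes with missing data}
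\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable first-order asymmetric bifurcating autoregressive process (BAR), observed along an independent supercritical two-type Galton-Watson tree with positive mean matrix. The noise has constant conditional moments and conditionally independent sister pairs. We give a short proof of the theorems of de Saporta, G\'egout-Petit and Marsalle on the least-squares estimators: strong consistency with a rate, quadratic strong law and asymptotic normality, all on the non-extinction set. The proof fixes the tree and treats the normalized martingale as a stable autoregression bounded in $L^4$. Fourth moments suffice, except for the asymptotic normality of the variance and covariance estimators, where we use eighth moments. Three limiting constants of the original statements are corrected.
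\end{abstract}

\section{Introduction}

Bifurcating autoregressive processes (BAR) describe how a quantitative trait is transmitted along a cell lineage. The ancestor has label $1$, the daughters of cell $k$ have labels $2k$ and $2k+1$, and the trait $X_k$ of cell $k$ obeys
\begin{equation}\label{bar}
\left\{\begin{array}{lcl}
X_{2k}&=&a+bX_k+\veps_{2k},\\
X_{2k+1}&=&c+dX_k+\veps_{2k+1}.
\end{array}\right.
\end{equation}
The noises of two sisters may be correlated. The symmetric model $(a,b)=(c,d)$ goes back to Cowan and Staudte \cite{CS}. Guyon \cite{Guy} studied the asymmetric one as a bifurcating Markov chain, and Delmas and Marsalle \cite{DM} extended his method to lineages in which cells die.

\smallskip

A martingale approach for complete trees is due to Bercu, de Saporta and G\'egout-Petit \cite{BSG}. De Saporta, G\'egout-Petit and Marsalle \cite{SGM} carried it over to data observed along a two-type Galton-Watson tree. They obtained a convergence rate, a quadratic strong law and central limit theorems for the least-squares estimators. Their proof first bounds the sums of $X_k^2$ and $X_k^4$ pathwise, by counting the descendants of each cell. It then expands a quadratic form in the inverse of the random design matrix, which calls for a matrix inequality and for Wei's lemma. Finally, it changes filtration to apply the martingale central limit theorem. Models with random coefficients were later treated in \cite{SGM2} and by Bercu and Blandin \cite{BB}. On complete trees, \cite{BB} derives the laws of large numbers from orthogonality and the Rademacher-Menchov theorem, but still uses the expansion of \cite{BSG} for the quadratic strong law.

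\smallskip

This paper proves the three main theorems of \cite{SGM} without any of these three steps. Its assumptions, listed in Section~\ref{s:model}, follow from those of \cite{SGM}. Three constants have to be corrected, see Remark~\ref{r:const}. The idea is that, for a fixed tree, the relevant martingale $M_n$ can be normalized by a deterministic and exactly geometric sequence $w_n$, of ratio $\pi>1$. Then $Y_n=M_n/\sqrt{w_n}$ satisfies
\[
Y_{n+1}=\pi^{-1/2}Y_n+U_{n+1},
\]
where $U_{n+1}$ is a normalized sum of conditionally independent variables. Taking $L^4$ norms in this identity gives the rate, squaring it gives the quadratic strong law, and taking characteristic functions gives the central limit theorem. The only limit theorems we import are the growth theorem for Galton-Watson processes, the strong law for martingales, and Lyapunov's theorem for independent variables.

\smallskip

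Several ingredients come from earlier work. The martingale, the conditioning on the tree, the linear recursion for the design matrix and the splitting of the residuals are in \cite{BSG,SGM}. Our identity (\ref{square}) is a scalar version, with deterministic normalization, of their expansion. The use of orthogonality for the laws of large numbers is that of \cite{BB}; since we only need whole generations, Rademacher-Menchov is not required. Part (iii) of Theorem~\ref{t:mart}, which we prove directly, is a simple case of the limit theorem for explosive processes of H\"ausler and Luschgy \cite[Theorem~8.2]{HL}, see also \cite{BP}.

\smallskip

Section~\ref{s:model} sets up the model, and Section~\ref{s:LS} gives the estimators and the main results. Section~\ref{s:mart} states two key results, which are proved in Sections~\ref{s:LLN} to~\ref{s:asym}. The main results are deduced from them in Section~\ref{s:proof}.

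\section{Joint model}\label{s:model}

\subsection{Bifurcating autoregressive processes}

Let $(X_k)_{k\ge1}$ satisfy (\ref{bar}), with $\dE[X_1^4]<\infty$ and $\beta=\max(|b|,|d|)<1$. Write $(a_0,b_0)=(a,b)$ and $(a_1,b_1)=(c,d)$. Generation $n$ is $\dG_n=\{2^n,\dots,2^{n+1}-1\}$, and we set $\dT_n=\dG_0\cup\dots\cup\dG_n$ and $\cF_n=\sigma\{X_k,\ k\in\dT_n\}$. The hypotheses on the noise are the following.
\begin{description}
\item[(HN.1)] There are constants $\sigma>0$, $\tau>0$ and $\rho$ such that, for $n\ge0$, $k\in\dG_n$ and $i\in\{0,1\}$,
\[
\dE[\veps_{2k+i}|\cF_n]=0,\quad \dE[\veps_{2k+i}^2|\cF_n]=\sigma^2,\quad \dE[\veps_{2k+i}^4|\cF_n]=\tau^4,\quad \dE[\veps_{2k}\veps_{2k+1}|\cF_n]=\rho.
\]
\item[(HN.2)] Given $\cF_n$, the pairs $(\veps_{2k},\veps_{2k+1})$, $k\in\dG_n$, are independent.
\item[(HN.3)] $\sup_k\dE[\veps_k^8]<\infty$, and $\dE[\veps_{2k}^2\veps_{2k+1}^2|\cF_n]=\nu^2\tau^4$ for a constant $\nu$ and all $n\ge0$, $k\in\dG_n$.
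\end{description}
In \cite{SGM}, (\textbf{HN.3}) is contained in (\textbf{HN.1}). We separate it because it is needed only in the second half of Theorem~\ref{t:clt}. Minkowski's inequality gives $\|X_{2k+i}\|_4\le|a_i|+\tau+\beta\|X_k\|_4$, whence
\begin{equation}\label{X4}
\sup_k\dE[X_k^4]<\infty.
\end{equation}

\subsection{Observation process}

Even cells have type $0$ and odd cells type $1$, except that the ancestor may be given either type. Let $\bs\zeta_k=(\zeta_k^0,\zeta_k^1)$, $k\ge1$, be independent vectors in $\{0,1\}^2$, with law $p^{(i)}$ when $k$ has type $i$. Cell $k$ is observed when $\delta_k=1$, where
\[
\delta_1=1,\qquad\delta_{2k+j}=\delta_k\zeta_k^j,\quad j\in\{0,1\}.
\]
Let $\bs P=(p_{ij})$, where $p_{ij}=\dE[\zeta^j_{2+i}]$. We assume the following.
\begin{description}
\item[(HO)] The entries of $\bs P$ are positive, and its dominant eigenvalue $\pi$ satisfies $\pi>1$.
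\item[(HI)] The sequences $(\bs\zeta_k)$ and $(X_k)$ are independent.
\end{description}
Choose a positive column vector $\bs y$ and a positive row vector $\bs z$ with $\bs P\bs y=\pi\bs y$, $\bs z\bs P=\pi\bs z$ and $z^0+z^1=1$. Let $\dG_n^*$ and $\dT_n^*$ be the sets of observed cells of $\dG_n$ and $\dT_n$, and let $Z_n^j$ count the cells of type $j$ in $\dG_n^*$. Then $\bs Z_n=(Z_n^0,Z_n^1)$ is a two-type Galton-Watson process. Since $\dE[\bs Z_n]\bs y=\pi^n\bs Z_0\bs y$, we have
\begin{equation}\label{mean}
\dE|\dT_n^*|=\cO(\pi^n).
\end{equation}
Let $\nex$ be the event that no $\dG_n^*$ is empty. The offspring numbers being bounded, the Kesten-Stigum theorem \cite[Section~V.6]{AN} states that, under (\textbf{HO}), $\dP(\nex)>0$ and $\pi^{-n}\bs Z_n\to W\bs z$ a.s., where $\{W>0\}=\nex$ a.s. Our normalizing sequence is
\[
w_n=\frac{W\pi^n}{\pi-1}.
\]
Summing over the generations, we get, a.s. on $\nex$,
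\begin{equation}\label{KS}
|\dG_n^*|\sim(\pi-1)w_n,\qquad|\dT_{n-1}^*|\sim w_n,\qquad\sum_{k\in\dT_{n-1}}\delta_{2k+j}\sim\pi z^jw_n.
\end{equation}
Finally, set $\bar p=z^0p^{(0)}(1,1)+z^1p^{(1)}(1,1)$. As $\zeta_k^0+\zeta_k^1\le1+\zeta_k^0\zeta_k^1$, we have $\pi=\sum_iz^i(p_{i0}+p_{i1})\le1+\bar p$, so that $\bar p>0$.

\section{Least-squares estimation}\label{s:LS}

\subsection{Definition of the estimators}

Put $\bs u_k=(1,X_k)^t$ and
\[
\bs S_n^i=\sum_{k\in\dT_n}\delta_{2k+i}\bs u_k\bs u_k^t,\qquad
\bs S_n^{0,1}=\sum_{k\in\dT_n}\delta_{2k}\delta_{2k+1}\bs u_k\bs u_k^t,\qquad
\bs\Sigma_n=\begin{pmatrix}\bs S_n^0&0\\0&\bs S_n^1\end{pmatrix}.
\]
The least-squares estimator of $\bs\theta=(a,b,c,d)^t$ is
\[
\wh{\bs\theta}_n=(\wh a_n,\wh b_n,\wh c_n,\wh d_n)^t=\bs\Sigma_{n-1}^{-1}\sum_{k\in\dT_{n-1}}\begin{pmatrix}\delta_{2k}X_{2k}\bs u_k\\ \delta_{2k+1}X_{2k+1}\bs u_k\end{pmatrix}.
\]
If $n=0$ or $\bs\Sigma_{n-1}$ is singular, $\wh{\bs\theta}_n$ may be any function of the data up to generation $n$. For $k\in\dG_n$, the residuals are
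\[
\wh\veps_{2k}=\delta_{2k}(X_{2k}-\wh a_n-\wh b_nX_k),\qquad
\wh\veps_{2k+1}=\delta_{2k+1}(X_{2k+1}-\wh c_n-\wh d_nX_k).
\]
With $\dT_n^{*01}=\{k\in\dT_n:\delta_{2k}\delta_{2k+1}=1\}$, the estimators of $\sigma^2$ and $\rho$ are
\[
\wh\sigma_n^2=\frac1{|\dT_n^*|}\sum_{k\in\dT_{n-1}}(\wh\veps_{2k}^{\,2}+\wh\veps_{2k+1}^{\,2}),\qquad
\wh\rho_n=\frac1{|\dT_{n-1}^{*01}|}\sum_{k\in\dT_{n-1}}\wh\veps_{2k}\wh\veps_{2k+1}.
\]
We write $\sigma_n^2$ and $\rho_n$ for the same expressions with $\delta_k\veps_k$ in place of $\wh\veps_k$, and we set
\[
e_k=\wh\veps_k-\delta_k\veps_k=\delta_k(\wh\veps_k-\veps_k).
\]
By Proposition~\ref{p:key} below, a.s. on $\nex$, the matrix $\bs\Sigma_n$ is invertible and $\dT_n^{*01}$ is nonempty for all large $n$.

\subsection{Main results}

For $i\in\{0,1\}$, define a linear map on symmetric matrices by
\[
\Phi_i\begin{pmatrix}s_0&s_1\\s_1&s_2\end{pmatrix}=
\begin{pmatrix}s_0&a_is_0+b_is_1\\a_is_0+b_is_1&(a_i^2+\sigma^2)s_0+2a_ib_is_1+b_i^2s_2\end{pmatrix}.
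\]
It is chosen so that
\begin{equation}\label{Phi}
\dE[\bs u_{2k+i}\bs u_{2k+i}^t|\cF_n]=\Phi_i(\bs u_k\bs u_k^t),\qquad k\in\dG_n.
\end{equation}
Let $\bs L^0$, $\bs L^1$, $\bs L^{0,1}$ be the symmetric matrices such that $\bs L^j$ has upper left entry $\pi z^j$ and
\begin{equation}\label{L}
\bs L^j=\frac1\pi\sum_{i=0}^1p_{ij}\Phi_i(\bs L^i),\qquad
\bs L^{0,1}=\frac1\pi\sum_{i=0}^1p^{(i)}(1,1)\Phi_i(\bs L^i).
\end{equation}
Section~\ref{s:incr} shows that they exist and are unique, and that $\bs L^0$ and $\bs L^1$ are positive definite. Read entry by entry, (\ref{L}) gives the formulas that define these matrices in \cite{SGM}. The upper left entry of $\bs L^{0,1}$ is $\bar p$. Set
\[
\bs\Sigma=\begin{pmatrix}\bs L^0&0\\0&\bs L^1\end{pmatrix},\qquad
\bs\Gamma=\begin{pmatrix}\sigma^2\bs L^0&\rho\bs L^{0,1}\\\rho\bs L^{0,1}&\sigma^2\bs L^1\end{pmatrix},\qquad
\gamma=\tr\big(\bs L^{0,1}(\bs L^1)^{-1}\bs L^{0,1}(\bs L^0)^{-1}\big).
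\]
We begin with the almost sure behavior of $\wh{\bs\theta}_n$.

\begin{Theorem}\label{t:theta}
Assume \emph{(\textbf{HN.1})}, \emph{(\textbf{HN.2})}, \emph{(\textbf{HO})} and \emph{(\textbf{HI})}. Almost surely on $\nex$, $\wh{\bs\theta}_n$ converges to $\bs\theta$ and, for every $\eta>1/2$,
\begin{equation}\label{rate}
\|\err n\|^2=o\Big(\frac{n^\eta}{|\dT_{n-1}^*|}\Big).
\end{equation}
In particular $\|\err n\|^2=\cO\big(\log|\dT_{n-1}^*|/|\dT_{n-1}^*|\big)$. Moreover, a.s. on $\nex$,
\begin{equation}\label{qsl}
\lim_{n\to\infty}\frac1n\sum_{\ell=1}^n|\dT_{\ell-1}^*|(\err\ell)^t\bs\Sigma(\err\ell)=4\sigma^2.
\end{equation}
\end{Theorem}

The next theorem concerns the estimators of the variance and covariance.

\begin{Theorem}\label{t:var}
Assume \emph{(\textbf{HN.1})}, \emph{(\textbf{HN.2})}, \emph{(\textbf{HO})} and \emph{(\textbf{HI})}. Almost surely on $\nex$, we have $\wh\sigma_n^2\to\sigma^2$, $\wh\rho_n\to\rho$ and
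\begin{align}
\frac1n\sum_{k\in\dT_{n-1}}(e_{2k}^2+e_{2k+1}^2)&\to4(\pi-1)\sigma^2,&
\frac{|\dT_n^*|}n(\wh\sigma_n^2-\sigma_n^2)&\to4(\pi-1)\sigma^2,\label{sig}\\
\frac1n\sum_{k\in\dT_{n-1}}e_{2k}e_{2k+1}&\to(\pi-1)\rho\gamma,&
\frac{|\dT_n^*|}n(\wh\rho_n-\rho_n)&\to\frac{\pi(\pi-1)}{\bar p}\rho\gamma.\label{rho}
\end{align}
\end{Theorem}

The last theorem gives the fluctuations, conditionally on non-extinction.

\begin{Theorem}\label{t:clt}
Assume \emph{(\textbf{HN.1})}, \emph{(\textbf{HN.2})}, \emph{(\textbf{HO})} and \emph{(\textbf{HI})}. Under $\dP(\,\cdot\,|\nex)$,
\begin{equation}\label{clttheta}
\sqrt{|\dT_{n-1}^*|}\,(\err n)\liml\cN(0,\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}).
\end{equation}
If \emph{(\textbf{HN.3})} also holds then, under $\dP(\,\cdot\,|\nex)$,
\begin{align}
\sqrt{|\dT_n^*|}\,(\wh\sigma_n^2-\sigma^2)&\liml\cN\Big(0,\ \tau^4-\sigma^4+\frac{2\bar p}\pi(\nu^2\tau^4-\sigma^4)\Big),\label{cltsig}\\
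\sqrt{|\dT_{n-1}^{*01}|}\,(\wh\rho_n-\rho)&\liml\cN(0,\ \nu^2\tau^4-\rho^2).\label{cltrho}
\end{align}
\end{Theorem}

These are Theorems 3.2 to 3.4 of \cite{SGM}. The almost sure statements there carry the indicator of $\{|\dG_n^*|>0\}$, which is eventually zero outside $\nex$, so the two formulations are equivalent. The sharper rate (\ref{rate}) is implicit in their Section~7.

\begin{Remark}\label{r:const}
\emph{The limit in (\ref{qsl}) and the two limits in (\ref{rho}) differ from those printed in (3.4), (3.7) and (3.8) of \cite{SGM}, which are respectively
\[
4\frac{\pi-1}\pi\sigma^2,\qquad
4\rho\frac{\pi-1}\pi\tr\big((\bs L^1)^{-1/2}\bs L^{0,1}(\bs L^0)^{-1/2}\big),\qquad
\rho\frac{\pi-1}{\bar p}\tr\big((\bs L^1)^{-1}(\bs L^{0,1})^2(\bs L^0)^{-1}\big).
\]
The printed values cannot hold in general. When every cell is observed, $\pi=2$, $\bar p=1$ and $\bs L^0=\bs L^1=\bs L^{0,1}$, so they equal $2\sigma^2$, $4\rho$ and $2\rho$. Ours equal $4\sigma^2$, $2\rho$ and $4\rho$, in agreement with Theorems 5.2 and 5.3 of \cite{BSG}. The value $4\sigma^2$ is also the one that follows from Theorem 4.4 of \cite{SGM}.}
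\end{Remark}

\section{Martingale approach}\label{s:mart}

From now on, (\textbf{HN.1}), (\textbf{HN.2}), (\textbf{HO}) and (\textbf{HI}) are in force. Whenever $\bs\Sigma_{n-1}$ is invertible, (\ref{bar}) gives
\begin{equation}\label{error}
\err n=\bs\Sigma_{n-1}^{-1}\sum_{k\in\dT_{n-1}}\bs D_k^\theta,\qquad
\bs D_k^\theta=\begin{pmatrix}\delta_{2k}\veps_{2k}\bs u_k\\\delta_{2k+1}\veps_{2k+1}\bs u_k\end{pmatrix}.
\end{equation}
We need one result for each of the two factors. The first is proved in Section~\ref{s:incr}.

\begin{Proposition}\label{p:key}
Almost surely on $\nex$, $\bs S_{n-1}^j/w_n\to\bs L^j$ for $j\in\{0,1\}$, and $\bs S_{n-1}^{0,1}/w_n\to\bs L^{0,1}$. In particular $|\dT_{n-1}^{*01}|\sim\bar p\,w_n$. The matrices $\bs L^0$ and $\bs L^1$ are positive definite.
\end{Proposition}

For the second, we fix the tree. By (\textbf{HI}), conditioning on $(\bs\zeta_k)$ does not change the law of $(X_k)$. By Fubini's theorem, almost every realization of $(\bs\zeta_k)$ in $\nex$ is such that $W>0$, (\ref{KS}) holds, and the limits of Proposition~\ref{p:key} hold for almost every $(X_k)$. We call such a realization a \emph{typical tree}. It suffices to prove the main results for each typical tree, with $\delta_k$ and $w_n$ regarded as constants. Indeed, almost sure statements are then recovered by Fubini's theorem, and convergence in law to a fixed limit by dominated convergence.

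\begin{Theorem}\label{t:mart}
Fix a typical tree. Let $(\bs D_k)_{k\ge1}$ be random vectors, and set $\bs M_n=\sum_{k\in\dT_{n-1}}\bs D_k$, with $\bs M_0=0$. Suppose that
\begin{description}
\item[(a)] for each $n$, the vectors $\bs D_k$, $k\in\dG_n$, are $\cF_{n+1}$-measurable and, given $\cF_n$, independent and centered;
\item[(b)] $\dE\|\bs D_k\|^4\le C\delta_k$ for some constant $C$ and all $k$;
\item[(c)] the increasing process $\langle\bs M\rangle_n=\sum_{\ell<n}\sum_{k\in\dG_\ell}\dE[\bs D_k\bs D_k^t|\cF_\ell]$ satisfies $\langle\bs M\rangle_n/w_n\to\bs V$ a.s., for a deterministic matrix $\bs V$.
\end{description}
Then $\bs Y_n=\bs M_n/\sqrt{w_n}$ has the following properties:
\begin{description}
\item[(i)] $\|\bs Y_n\|^2=o(n^\eta)$ a.s., for every $\eta>1/2$;
\item[(ii)] $n^{-1}\sum_{\ell=1}^n\bs Y_\ell\bs Y_\ell^t\to\bs V$ a.s.;
\item[(iii)] $\bs Y_n\liml\cN(0,\bs V)$.
\end{description}
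\end{Theorem}

\section{Laws of large numbers}\label{s:LLN}

We use two standard strong laws. Both are valid whether or not the tree is fixed.

\begin{Lemma}\label{l:orth}
If the real variables $\xi_k$ are pairwise orthogonal and $\sum_{k\in\dT_n}\dE[\xi_k^2]=\cO(\pi^n)$, then $\sum_{k\in\dT_n}\xi_k=o(\pi^n)$ a.s.
\end{Lemma}

\begin{proof}
The series $\sum_n\big(\pi^{-n}\sum_{k\in\dT_n}\xi_k\big)^2$ has finite expectation, so its terms tend to $0$ a.s.
\end{proof}

The second is the strong law for martingales, see \cite[Theorem~2.18]{HH}.

\begin{Lemma}\label{l:slln}
Let $(\Delta_n)$ be adapted to $(\cF_n)$, with $\sum_{n\ge1}n^{-2}\dE[\Delta_n^2|\cF_{n-1}]<\infty$ and $\dE[\Delta_n|\cF_{n-1}]=0$ a.s. Then $\sum_{\ell=1}^n\Delta_\ell=o(n)$ a.s.
\end{Lemma}

No unconditional integrability is needed here. Stopped just before its increasing process exceeds a given constant, $\sum\Delta_n/n$ is a martingale bounded in $L^2$. The series therefore converges a.s., and Kronecker's lemma applies.

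\section{Convergence of the increasing process}\label{s:incr}

We prove Proposition~\ref{p:key}. In this section the tree is random.

\medskip
\noindent\textbf{First step: a recursion.} Let $\chi_k$ stand for one of $\zeta_k^0$, $\zeta_k^1$ or $\zeta_k^0\zeta_k^1$, and put $q_i=\dE[\chi_{2+i}]$. For fixed $r\in\{0,1,2\}$ and $i\in\{0,1\}$, consider the variables
\[
\xi_k=\delta_kX_k^r\big(\chi_k-\dE[\chi_k]\big),\qquad
\xi_k'=\delta_{2k+i}\big(X_{2k+i}^r-\dE[X_{2k+i}^r|\cF_n]\big),\qquad k\in\dG_n,\ n\ge0.
\]
The $\xi_k$ are orthogonal, because $\bs\zeta_k$ is independent of $(\delta_k,X_k,\xi_1,\dots,\xi_{k-1})$. So are the $\xi_k'$. Indeed, the factors $\delta$ come out of the expectation by (\textbf{HI}), and the remaining factors are conditionally centered and, within a generation, conditionally independent by (\textbf{HN.2}). By (\ref{X4}) and (\textbf{HI}), both $\dE[\xi_k^2]$ and $\dE[(\xi_k')^2]$ are at most a constant times $\dE[\delta_k]$. In view of (\ref{mean}), Lemma~\ref{l:orth} applies to both families.

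We use it first for $(\xi_k)$, absorbing the ancestor in the error term, and then for $(\xi_k')$ together with (\ref{Phi}). This gives, a.s.,
\begin{equation}\label{rec}
\sum_{k\in\dT_n}\delta_k\chi_k\bs u_k\bs u_k^t
=\sum_{i=0}^1q_i\sum_{k\in\dT_{n-1}}\delta_{2k+i}\bs u_{2k+i}\bs u_{2k+i}^t+o(\pi^n)
=\sum_{i=0}^1q_i\Phi_i(\bs S_{n-1}^i)+o(\pi^n).
\end{equation}
The left-hand side is $\bs S_n^j$ when $\chi_k=\zeta_k^j$, and $\bs S_n^{0,1}$ when $\chi_k=\zeta_k^0\zeta_k^1$. In particular, a.s. on $\nex$,
\begin{equation}\label{rec2}
\frac{\bs S_n^j}{w_{n+1}}=\frac1\pi\sum_{i=0}^1p_{ij}\Phi_i\Big(\frac{\bs S_{n-1}^i}{w_n}\Big)+o(1).
\end{equation}

\noindent\textbf{Second step: contraction.} The entries of $\bs S_n^j/w_{n+1}$ are $x_{n,r}^j=w_{n+1}^{-1}\sum_{k\in\dT_n}\delta_{2k+j}X_k^r$, for $r=0,1,2$. Let $\bs x_{n,r}=(x_{n,r}^0,x_{n,r}^1)$. By (\ref{KS}), $\bs x_{n,0}\to\pi\bs z$. For $r=1,2$, Eq.~(\ref{rec2}) reads
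\[
\bs x_{n,r}=\bs x_{n-1,r}\bs B_r+\bs g_{n,r},\qquad\bs B_r=\pi^{-1}\operatorname{diag}(b^r,d^r)\bs P,
\]
where $\bs g_{n,r}$ is a fixed linear function of $(\bs x_{n-1,s})_{s<r}$, plus $o(1)$. For the norm $|\bs x|=|x^0|y^0+|x^1|y^1$, the relation $\bs P\bs y=\pi\bs y$ gives $|\bs x\bs B_r|\le\beta|\bs x|$. Hence, if $\bs g_{n,r}\to\bs g$, the equation $\bs x=\bs x\bs B_r+\bs g$ has a unique solution, and
\[
|\bs x_{n,r}-\bs x|\le\beta|\bs x_{n-1,r}-\bs x|+o(1)
\]
forces $\bs x_{n,r}\to\bs x$. Taking $r=1$ and then $r=2$, we see that (\ref{L}) has a unique solution with the prescribed upper left entries, and that $\bs S_n^j/w_{n+1}\to\bs L^j$. The limit of $\bs S_n^{0,1}/w_{n+1}$ now follows from (\ref{rec}).

\medskip
\noindent\textbf{Third step: positivity.} Each $\bs L^i$ is positive semidefinite, being a limit of such matrices. The matrix $\Phi_i(\bs L^i)$ has upper left entry $\pi z^i>0$ and determinant $b_i^2\det\bs L^i+\sigma^2(\pi z^i)^2>0$, so it is positive definite. By (\ref{L}), so are $\bs L^0$ and $\bs L^1$.\qed

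\section{Asymptotic behavior of the main martingale}\label{s:asym}

We prove Theorem~\ref{t:mart}. It is enough to treat real $D_k$: the vector case follows by taking linear combinations, with polarization for (ii) and the Cram\'er-Wold device for (iii). Since $w_{n+1}=\pi w_n$, we have $Y_0=0$ and
\begin{equation}\label{AR}
Y_{n+1}=\pi^{-1/2}Y_n+U_{n+1},\qquad U_{n+1}=w_{n+1}^{-1/2}\sum_{k\in\dG_n}D_k.
\end{equation}
By (a), $\dE[U_{n+1}|\cF_n]=0$, and by (c),
\[
v_n:=\dE[U_{n+1}^2|\cF_n]=\frac{\langle M\rangle_{n+1}-\langle M\rangle_n}{w_{n+1}}\longrightarrow v:=(1-\pi^{-1})V\qquad\text{a.s.}
\]

\begin{proof}[Proof of (i)]
Expand the fourth power of $U_{n+1}$. By (a), every term containing some $D_k$ exactly once has mean zero. The Cauchy-Schwarz inequality, (b) and (\ref{KS}) then give
\[
\dE[U_{n+1}^4]\le\frac3{w_{n+1}^2}\sum_{k,l\in\dG_n}\dE[D_k^2D_l^2]\le\frac{3C|\dG_n^*|^2}{w_{n+1}^2}=\cO(1).
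\]
As $\|Y_{n+1}\|_4\le\pi^{-1/2}\|Y_n\|_4+\|U_{n+1}\|_4$, it follows that
\begin{equation}\label{Y4}
\sup_n\dE[Y_n^4]<\infty.
\end{equation}
For $\eta>1/2$, the series $\sum n^{-2\eta}Y_n^4$ thus has finite expectation, so its terms tend to $0$ a.s.
\end{proof}

\begin{proof}[Proof of (ii)]
By (\ref{AR}), $\dE[Y_{n+1}^2|\cF_n]=\pi^{-1}Y_n^2+v_n$. Hence
\begin{equation}\label{square}
Y_{n+1}^2=\pi^{-1}Y_n^2+v_n+\Delta_{n+1},
\end{equation}
where the $\Delta_n$ are martingale differences, bounded in $L^2$ by (\ref{Y4}). Summing, we obtain
\[
(1-\pi^{-1})\frac1n\sum_{\ell=1}^nY_\ell^2=\frac1n\sum_{\ell=0}^{n-1}v_\ell+\frac1n\sum_{\ell=1}^n\Delta_\ell-\frac{Y_n^2}{\pi n}.
\]
On the right, the first term tends to $(1-\pi^{-1})V$, the second to $0$ by Lemma~\ref{l:slln}, and the third to $0$ by (i).
\end{proof}

\begin{proof}[Proof of (iii)]
Lyapunov's theorem \cite[Theorem~27.3]{Bil} states that sums of independent centered variables converge in law to $\cN(0,v)$ when the sum of the variances tends to $v$ and the sum of the fourth moments tends to $0$ (the case $v=0$ being trivial). Given $\cF_n$, the variable $U_{n+1}$ is such a sum, with variance $v_n\to v$. Its sum of fourth moments, $w_{n+1}^{-2}\sum_{k\in\dG_n}\dE[D_k^4|\cF_n]$, has expectation $\cO(\pi^{-n})$ by (b), and so tends to $0$ a.s. Applying the theorem to the conditional laws, we get for each real $\lambda$
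\[
\dE[\exp(\mathrm i\lambda U_{n+1})|\cF_n]\longrightarrow\exp(-v\lambda^2/2)\qquad\text{a.s., hence in }L^1.
\]
By (\ref{AR}), the characteristic function $\varphi_n$ of $Y_n$ therefore satisfies
\[
\varphi_{n+1}(\lambda)=\varphi_n(\lambda/\sqrt\pi)\exp(-v\lambda^2/2)+o(1).
\]
The function $\psi(\lambda)=\exp(-V\lambda^2/2)$ satisfies the same relation with no error term. Consequently $f(\lambda)=\limsup_n|\varphi_n(\lambda)-\psi(\lambda)|$ obeys $f(\lambda)\le f(\lambda/\sqrt\pi)$. Moreover $f(\lambda)\le|\lambda|\sup_n\dE|Y_n|+1-\psi(\lambda)$, which tends to $0$ with $\lambda$ by (\ref{Y4}). Iterating the first inequality gives $f=0$.
\end{proof}

\section{Proof of the main results}\label{s:proof}

Fix a typical tree. The vectors $\bs D_k^\theta$ of (\ref{error}) satisfy (a) by (\textbf{HN.1}) and (\textbf{HN.2}). They satisfy (b) by (\ref{X4}), since $\delta_{2k+i}\le\delta_k$ and $\dE[\veps_{2k+i}^4\|\bs u_k\|^4]=\tau^4\dE\|\bs u_k\|^4$. Their increasing process is
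\[
\langle\bs M\rangle_n=\begin{pmatrix}\sigma^2\bs S_{n-1}^0&\rho\bs S_{n-1}^{0,1}\\\rho\bs S_{n-1}^{0,1}&\sigma^2\bs S_{n-1}^1\end{pmatrix},
\]
so (c) holds with $\bs V=\bs\Gamma$ by Proposition~\ref{p:key}. Let $\bs Y_n$ be the corresponding normalized martingale. By (\ref{error}) and Proposition~\ref{p:key},
\begin{equation}\label{lin}
\sqrt{w_n}\,(\err n)=\big(\bs\Sigma^{-1}+o(1)\big)\bs Y_n\qquad\text{a.s.}
\end{equation}
All the quadratic limits come from the next lemma.

\begin{Lemma}\label{l:quad}
If the random $4\times4$ matrices $\bs Q_n$ satisfy $\bs Q_n/w_n\to\bs Q$ a.s., then
\[
\frac1n\sum_{\ell=1}^n(\err\ell)^t\bs Q_\ell(\err\ell)\longrightarrow\tr(\bs Q\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1})\qquad\text{a.s.}
\]
\end{Lemma}

\begin{proof}
By (\ref{lin}), the term of index $\ell$ is $\tr(\bs Q\bs\Sigma^{-1}\bs Y_\ell\bs Y_\ell^t\bs\Sigma^{-1})+o(1)\|\bs Y_\ell\|^2$. Now apply Theorem~\ref{t:mart}(ii), which also shows that $\sum_{\ell\le n}\|\bs Y_\ell\|^2=\cO(n)$.
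\end{proof}

\subsection{Strong consistency for $\wh{\bs\theta}_n$}

\begin{proof}[Proof of Theorem~\ref{t:theta}]
The rate (\ref{rate}) follows from (\ref{lin}), (\ref{KS}) and Theorem~\ref{t:mart}(i). Its logarithmic form follows by taking $\eta=1$, since $\log|\dT_{n-1}^*|\sim n\log\pi$. Lemma~\ref{l:quad} with $\bs Q_n=|\dT_{n-1}^*|\bs\Sigma$ gives (\ref{qsl}), because $\tr(\bs\Gamma\bs\Sigma^{-1})=4\sigma^2$.
\end{proof}

\subsection{Strong consistency for the variance estimators}

\begin{proof}[Proof of Theorem~\ref{t:var}]
For $k\in\dG_n$, the variables $e_{2k}=-\delta_{2k}(\wh a_n-a,\wh b_n-b)\bs u_k$ and $e_{2k+1}=-\delta_{2k+1}(\wh c_n-c,\wh d_n-d)\bs u_k$ are $\cF_n$-measurable, and
\begin{align*}
\sum_{k\in\dG_n}(e_{2k}^2+e_{2k+1}^2)&=(\err n)^t(\bs\Sigma_n-\bs\Sigma_{n-1})(\err n),\\
\sum_{k\in\dG_n}e_{2k}e_{2k+1}&=(\err n)^t\begin{pmatrix}0&\bs S_n^{0,1}-\bs S_{n-1}^{0,1}\\0&0\end{pmatrix}(\err n).
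\end{align*}
After division by $w_n$, the two middle matrices tend to $(\pi-1)\bs\Sigma$ and $(\pi-1)\left(\begin{smallmatrix}0&\bs L^{0,1}\\0&0\end{smallmatrix}\right)$. The lower left block of $\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}$ is $\rho(\bs L^1)^{-1}\bs L^{0,1}(\bs L^0)^{-1}$. Lemma~\ref{l:quad} thus gives the first limit in each of (\ref{sig}) and (\ref{rho}).

Next, put $R_n^{ij}=\sum_{k\in\dT_{n-1}}e_{2k+i}\delta_{2k+j}\veps_{2k+j}$. Expanding $\wh\veps_k=\delta_k\veps_k+e_k$ yields
\begin{align*}
|\dT_n^*|(\wh\sigma_n^2-\sigma_n^2)&=\sum_{k\in\dT_{n-1}}(e_{2k}^2+e_{2k+1}^2)+2R_n^{00}+2R_n^{11},\\
|\dT_{n-1}^{*01}|(\wh\rho_n-\rho_n)&=\sum_{k\in\dT_{n-1}}e_{2k}e_{2k+1}+R_n^{01}+R_n^{10}.
\end{align*}
Given $\cF_n$, the increment $R_{n+1}^{ij}-R_n^{ij}$ is centered. By (\textbf{HN.2}) and (\ref{rate}), its conditional variance is at most
\[
\sigma^2\sum_{k\in\dG_n}e_{2k+i}^2\le\sigma^2\|\bs\Sigma_n\|\,\|\err n\|^2=o(n^{3/4})\qquad\text{a.s.}
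\]
Hence $R_n^{ij}=o(n)$ by Lemma~\ref{l:slln}. As $|\dT_n^*|/|\dT_{n-1}^{*01}|\to\pi/\bar p$, the second limits in (\ref{sig}) and (\ref{rho}) follow.

It remains to check that $\sigma_n^2\to\sigma^2$ and $\rho_n\to\rho$. Set
\[
D_k^\sigma=\sum_{i=0}^1\delta_{2k+i}(\veps_{2k+i}^2-\sigma^2),\qquad
D_k^\rho=\delta_{2k}\delta_{2k+1}(\veps_{2k}\veps_{2k+1}-\rho),
\]
so that
\begin{equation}\label{sums}
\sum_{k\in\dT_{n-1}}D_k^\sigma=|\dT_n^*|(\sigma_n^2-\sigma^2)+\sigma^2,\qquad
\sum_{k\in\dT_{n-1}}D_k^\rho=|\dT_{n-1}^{*01}|(\rho_n-\rho).
\end{equation}
Each family satisfies (a) and has second moments at most a constant times $\delta_k$. In particular each is orthogonal, and both sums are $o(\pi^n)$ by Lemma~\ref{l:orth}.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Convergence (\ref{clttheta}) follows from (\ref{lin}), (\ref{KS}), Theorem~\ref{t:mart}(iii) and Slutsky's lemma.

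Under (\textbf{HN.3}), the families $(D_k^\sigma)$ and $(D_k^\rho)$ also satisfy (b). Their increasing processes are respectively
\[
(|\dT_n^*|-1)(\tau^4-\sigma^4)+2|\dT_{n-1}^{*01}|(\nu^2\tau^4-\sigma^4)\qquad\text{and}\qquad|\dT_{n-1}^{*01}|(\nu^2\tau^4-\rho^2).
\]
Since $|\dT_n^*|\sim\pi w_n$ and $|\dT_{n-1}^{*01}|\sim\bar p\,w_n$, condition (c) holds with
\[
V=\pi(\tau^4-\sigma^4)+2\bar p(\nu^2\tau^4-\sigma^4)\qquad\text{and}\qquad V=\bar p(\nu^2\tau^4-\rho^2).
\]
Theorem~\ref{t:mart}(iii) and (\ref{sums}) give (\ref{cltsig}) and (\ref{cltrho}) with $\sigma_n^2$ and $\rho_n$ in place of $\wh\sigma_n^2$ and $\wh\rho_n$. By Theorem~\ref{t:var}, the differences $\wh\sigma_n^2-\sigma_n^2$ and $\wh\rho_n-\rho_n$ are $\cO(n\pi^{-n})$ a.s. They are thus negligible at the scale $\pi^{-n/2}$, which ends the proof.
\end{proof}

\end{document}
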